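# Constraint Decomposition for Obstacle Problems without a One-Sided Initial Guess

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider the obstacle problem

$$\min_{v\in K}F(v),\qquad F(v)=\tfrac12a(v,v)-\int_\Omega fv,\qquad K=\{v\in H_0^1(\Omega):v\ge\psi\},\tag{1}$$

with $a(v,z)=\int_\Omega\nabla v\cdot\nabla z$. Here $\Omega\subset\mathbb R^N$ is a bounded smooth domain, $f\in L^\infty(\Omega)$, $\psi\in W^{2,\infty}(\Omega)$, and $\psi\le0$ on $\partial\Omega$. The solution is denoted by $u$.

Tai [12] splits the obstacle over overlapping subdomains, writes $K=\sum K_i$, and minimizes over one $K_i$ at a time. The components of the iterate are carried from each sweep to the next. He obtains a linear rate under the hypothesis $u^0\le u$, which is (35) in that paper. A warm start need not satisfy this hypothesis. We ask what the same algorithm does without it.

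Later work avoids the question by changing the algorithm. The iterate is split anew in every sweep in Tai [13], Gräser and Kornhuber [7], and Bueler and Farrell [2], while Badea, Tai and Wang [1] use the full obstacle in each subproblem. With a fixed splitting, the method is block coordinate minimization, and for $\psi=0$ it is the dual form of Dykstra's algorithm [6]. Linear rates for that algorithm are known for polyhedra (Deutsch and Hundal [5]) and for certain cone reducible sets in finite dimensions (Wang and Pong [14]). For two blocks, the general rate is $O(1/n)$; see Chambolle and Pock [4]. Park [10] characterizes the worst contraction factor over all initial values and loads. In our setting no such factor below one need exist, and the rate depends on the initial splitting and on the free boundary.

We study the successive algorithm, without relaxation, for the continuous problem and any number of subdomains. Let $d_n$ be the energy error after $n$ sweeps. Call the initial values *smooth* if all components have bounded Laplacians. The decisive condition is the Hardy inequality

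$$\int_\omega\frac{((v-u)^+)^2}{v-\psi}\le H\,\big(F(v)-F(u)\big)\qquad\forall v\in K.\tag{2}$$

Our results are as follows.

1. For smooth initial values, $d_n=O(n^{-2})$. The convergence is linear if (2) holds on a neighbourhood of the overlap (Theorem 1).
2. If the linear rate is uniform over each bounded set of smooth initial values, then (2) holds on every compact subset of the overlap. Without (2), the uniform bound $O(n^{-2})$ cannot be improved in general (Theorem 2).
3. Smoothness cannot be dropped. If $N\ge2$ and $u>\psi$ somewhere in the overlap, there are initial values for which $d_n\ge c/(n\log^2n)$ (Theorem 3).
4. Suppose that $f+\Delta\psi$ is $C^1$ and $\psi<0$ on $\partial\Omega$. Then (2) holds near the overlap if all contact points in its closure are nondegenerate and of positive density. For $N\le2$, one other contact point inside the overlap destroys uniform linear convergence (Theorem 4).

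The main tool is a one-sided bound for the Laplacians of cyclic partial sums of the components, which the iteration preserves exactly. It replaces the order property used in [12]. The proof of (2) uses the maximal function method of Hajłasz [8]. A related estimate, of a Bregman distance by the energy gap under strict complementarity and quadratic growth, was obtained by Keith, Qin and Reyes Rivas [9] for a proximal point method.

Section 2 states the algorithm. Sections 3 and 4 contain the upper and the lower bounds, and Section 5 estimates the constant in (2).

## 2 The successive algorithm with a fixed decomposition

Let $V=H_0^1(\Omega)$ and $\|v\|^2=a(v,v)$. Let $\Omega_1,\dots,\Omega_m$ be open subsets of $\Omega$, each of which may be the union of the subdomains of one colour. Their overlap is

$$\mathcal O=\bigcup_{i\ne j}\Omega_i\cap\Omega_j\neq\emptyset .$$

Let $\theta_i\in C^2(\overline\Omega)$ be a nonnegative partition of unity with $\theta_i=0$ in $\Omega\setminus\Omega_i$. Put $\psi_i=\theta_i\psi$ and

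$$V_i=\{v\in V:v=0\text{ a.e. outside }\Omega_i\},\qquad K_i=\{v\in V_i:v\ge\psi_i\}.$$

Then $K=\sum K_i$. The following is Algorithm 2 of [12] with $\gamma=1$.

**Algorithm 1.**

1. Choose $u_i^0\in K_i$ for $i=1,\dots,m$.
2. For $n\ge0$ and $i=1,\dots,m$ in turn, let $u_i^{n+1}$ minimize $F\big(\sum_{j<i}u_j^{n+1}+v_i+\sum_{j>i}u_j^n\big)$ over $v_i\in K_i$.

We write $u^n=\sum_iu_i^n$, $E(v)=F(v)-F(u)$ and $d_n=E(u^n)$. Further, let

$$w=u-\psi,\qquad g=f+\Delta\psi,\qquad \Lambda=\{w=0\},\qquad\lambda=F'(u).$$

We use these standard facts [11]. The solution increases with $f$, it lies in $W^{2,p}(\Omega)$ for all $p<\infty$, and $\lambda=-g\mathbf 1_\Lambda\ge0$ a.e. In particular $|\Delta w|\le|g|$, and

$$\|w\|_{C^1(\overline\Omega)}\le C,\qquad |\nabla w|^2\le Cw\ \text{ on each compact subset of }\Omega.\tag{3}$$

The second bound follows from Harnack's inequality and the interior gradient estimate on a ball of radius $c\sqrt{w(x)}$ about $x$. The constants depend on $f$ and $\psi$ only through their norms. Also

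$$E(v)=\tfrac12\|v-u\|^2+\int_\Omega\lambda(v-u),$$

and both terms are nonnegative for $v\in K$.

It is convenient to count single steps. For $t=(n-1)m+i$, set $\xi_t=u_i^n-\psi_i\ge0$, so that $\xi_{1-m},\dots,\xi_0$ are the initial data. Subscripts of $\Omega$, $V$ and $\theta$ are read modulo $m$. Thus $\xi_t$ vanishes outside $\Omega_t$. For $t\ge0$, define

$$w_t=\xi_{t-m+1}+\dots+\xi_t,\qquad e_t=w_t-w,\qquad\mu_t=F'(\psi+w_t)=-\Delta w_t-g.$$

The optimality condition of step $t\ge1$ is

$$\langle\mu_t,z\rangle\le0\qquad\text{for all }z\in V_t\text{ with }z\le\xi_t.\tag{4}$$

In particular, $\mu_t$ is nonnegative on nonnegative functions in $V_t$. Taking $z=\xi_t-\xi_{t-m}=w_t-w_{t-1}$ gives

$$F(\psi+w_{t-1})-F(\psi+w_t)\ge\tfrac12\|\xi_t-\xi_{t-m}\|^2.\tag{5}$$

## 3 Convergence analysis

### 3.1 Conditions for linear convergence

Two constants enter the rate. The first measures the smoothness of the initial splitting:

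$$M=\Big\|\,|g|+\sum_{i=1}^m|\Delta(u_i^0-\psi_i)|\,\Big\|_{L^\infty(\Omega)}.$$

It is finite, for example, if $u^0\in K$ has bounded Laplacian and $u_i^0=\theta_iu^0$. The second is the best constant in (2):

$$Q_\omega(v)=\int_\omega\frac{((v-u)^+)^2}{v-\psi},\qquad H(\omega)=\sup_{v\in K,\ v\ne u}\frac{Q_\omega(v)}{E(v)}.$$

We use the convention $0/0=0$. The integrand is at most $(v-u)^+$, and $H(\omega\cup\omega')\le H(\omega)+H(\omega')$.

We say that the convergence is *uniformly linear* if, for every $M_0$, there are $C$ and $q<1$ such that $d_n\le Cq^nd_0$ for all initial values with $M\le M_0$.

Fix any $\delta>0$ so small that $|\nabla\theta_i|\le1/\delta$, and set

$$\mathcal O_\delta=\{x\in\Omega:\operatorname{dist}(x,\mathcal O)<\delta\},\qquad\zeta=\big(1-\operatorname{dist}(\cdot,\mathcal O)/\delta\big)^+.$$

With the Poincaré constant $C_P$ of $\Omega$ and $C_0=1+2C_P/\delta$, both $\|\theta_iv\|$ and $\|\zeta\theta_iv\|$ are at most $C_0\|v\|$.

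### 3.2 Two technical lemmas

We shall use a truncation familiar from proofs of the Lewy–Stampacchia inequality. Given $0\le\xi\in H^1(\Omega)$, $0\le\phi\in V$ and $\varepsilon>0$, put $\phi'=\min(\phi,\xi/\varepsilon)$ and $\phi''=\phi-\phi'$. Both lie between $0$ and $\phi$, so both belong to $V$, and

$$a(\xi,\phi'')=\int_{\{\xi<\varepsilon\phi\}}\Big(\nabla\xi\cdot\nabla\phi-\frac{|\nabla\xi|^2}{\varepsilon}\Big)\le\frac\varepsilon4\|\phi\|^2.\tag{6}$$

The components develop kinks on the subdomain boundaries, so their Laplacians do not stay bounded. In the right partial sums, however, the kinks have a favourable sign.

**Lemma 1.** *Let $M<\infty$. For $-m\le s\le t<s+m$, let $S_{s,t}=\xi_{s+1}+\dots+\xi_t$, with $S_{s,s}=0$. Then*

$$a(S_{s,t},\phi)\le M\int_\Omega\phi\qquad\text{for all }0\le\phi\in V_s.\tag{7}$$

**Proof.** The claim is clear if $t=s$ or $t\le0$. We proceed by induction on $t$, with $t\ge1$ and $t>s$. Split $\phi=\phi'+\phi''$ using $\xi=\xi_t$. Both parts lie in $V_s$. Since $0\le\varepsilon\phi'\le\xi_t$, we also have $\phi'\in V_t$, and (4) gives $\langle\mu_t,\phi'\rangle\le0$.

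If $s\ge1$, then $S_{s,t}=S_{s-m,t-m}+w_t-w_s$ and $\langle\mu_s,\phi'\rangle\ge0$. Since $V_{s-m}=V_s$, the induction hypothesis yields

$$a(S_{s,t},\phi')=a(S_{s-m,t-m},\phi')+\langle\mu_t-\mu_s,\phi'\rangle\le M\int_\Omega\phi'.$$

If $s\le0$, then $S_{s,t}=w_t-S_{t-m,s}$, and $S_{t-m,s}$ is a sum of initial components. Hence

$$a(S_{s,t},\phi')=\langle\mu_t,\phi'\rangle+\int_\Omega(g+\Delta S_{t-m,s})\phi'\le M\int_\Omega\phi'.$$

In both cases, (6) and the induction hypothesis give

$$a(S_{s,t},\phi'')=a(S_{s,t-1},\phi'')+a(\xi_t,\phi'')\le M\int_\Omega\phi''+\frac\varepsilon4\|\phi\|^2.$$

Add the two bounds and let $\varepsilon\to0$. ∎

**Lemma 2.** *Let $S,W\in H^1(\Omega)$ and $\phi\in V_j$, with $0\le S\le W$ and $0\le\phi\le W$. Suppose that $a(S,z)\le M\int z$ and $a(W,z)\ge-M\int z$ for all $0\le z\in V_j$. Then $\phi S/W\in V_j$ and*

$$\|\phi S/W\|^2\le\|\phi\|^2+2M\int_\Omega\phi^2/W.$$

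**Proof.** Let $\eta=\phi/(W+\varepsilon)$. The functions $\eta S$, $\eta W$, $\eta^2S$ and $\eta^2W$ are smooth functions of $(\phi,S,W)$, with bounded gradients on the convex set $\{0\le\phi,S\le W\}$. Thus they belong to $H^1(\Omega)$. They lie between $0$ and $\phi$, so they belong to $V_j$.

We apply the classical identity $|\nabla(\eta S)|^2=S^2|\nabla\eta|^2+\nabla S\cdot\nabla(\eta^2S)$ to $S$ and to $W$. Since $S\le W$,

$$\|\eta S\|^2-a(S,\eta^2S)\le\|\eta W\|^2-a(W,\eta^2W).$$

Consequently $\|\eta S\|^2\le\|\eta W\|^2+2M\int\phi^2/W$. As $\varepsilon\to0$,

$$\nabla(\eta W)=\frac W{W+\varepsilon}\nabla\phi+\frac{\varepsilon\phi}{(W+\varepsilon)^2}\nabla W\to\nabla\phi$$

in $L^2$ by dominated convergence, because $\nabla\phi=0$ a.e. on $\{W=0\}$. Also $\eta S\to\phi S/W$ in $L^2$. Weak lower semicontinuity of the norm finishes the proof. ∎

### 3.3 The rate of convergence

**Theorem 1.** *Assume $M<\infty$. No order relation between $u^0$ and $u$ is required.*

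*(a) If $H(\mathcal O_\delta)<\infty$, then for all $n\ge0$,*

$$d_{n+2}\le\Big(1-\frac1{2+C^*}\Big)d_n,\qquad C^*=72m^5\big(C_0^2+MH(\mathcal O_\delta)\big).$$

*In particular, the convergence is uniformly linear.*

*(b) In every case, $d_n\le C(d_0+M^2)/n^2$ for $n\ge1$, where $C$ depends only on $\Omega$, $m$ and $\delta$.*

**Proof.** Assume $d_n>0$, and let $T=(n+2)m$. By (5), for $nm\le t\le T$,

$$\|e_t\|^2\le2d_n,\qquad\|\mu_T-\mu_t\|_{V'}=\|w_T-w_t\|\le2\sqrt{m(d_n-d_{n+2})}.\tag{8}$$

Call $z$ *admissible* if $z\in V_t$ and $z\le\xi_t$ for some $t$ with $nm<t\le T$. For such $z$, (4) and (8) imply

$$\langle\mu_T,z\rangle\le2\sqrt{m(d_n-d_{n+2})}\,\|z\|.\tag{9}$$

We shall write $e_T=\sum_{j=T-m+1}^T\theta_je_T$ as a sum of admissible functions. Since $e_j^+\le w_j$,

$$\theta_je_T=\sum_{t=j+1}^T\theta_j(\xi_t-\xi_{t-m})\;-\;\theta_je_j^-\;+\sum_{t=j-m+1}^j\frac{\theta_je_j^+}{w_j}\,\xi_t.\tag{10}$$

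Define

$$Q=\max_{T-m<j\le T}Q_{\mathcal O_\delta}(\psi+w_j),\qquad B^2=2C_0^2d_n+2MQ.$$

The terms of the first sum in (10), and the term $-\theta_je_j^-$, are admissible. By (5) and (8), each has norm at most $B$.

The partial sums of the last sum are $\theta_je_j^+S_{j-m,t}/w_j$ for $j-m\le t<j$, and $\theta_je_j^+$ for $t=j$. The latter has norm at most $B$. For $t<j$, the function $S_{j-m,t}$ contains no component of colour $j$, so it vanishes on $\Omega_j\setminus\mathcal O$. The partial sum therefore equals $\phi S_{j-m,t}/w_j$ with $\phi=\zeta\theta_je_j^+$.

Apply Lemma 2 with $S=S_{j-m,t}$ and $W=w_j$. Its hypothesis on $S$ is Lemma 1. Its hypothesis on $W$ follows from (4) and $|g|\le M$. We find that every partial sum lies in $V$ and has norm at most $B$. Hence each term of the last sum lies in $V$ and has norm at most $2B$. It lies between $0$ and $\xi_t$, so it is admissible.

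The norms of the terms in (10) add up to at most $3mB$. By convexity and (9),

$$d_{n+2}\le\langle\mu_T,e_T\rangle\le6m^2B\sqrt{m(d_n-d_{n+2})}.$$

With $q=d_{n+2}/d_n$ and $C_n^*=72m^5(C_0^2+MQ/d_n)$, this reads $q^2\le C_n^*(1-q)$. Since $q^2\ge2q-1$,

$$d_{n+2}\le\Big(1-\frac1{2+C_n^*}\Big)d_n.\tag{11}$$

Part (a) follows because $Q\le H(\mathcal O_\delta)d_n$. For (b), use instead $Q\le\max_j\int e_j^+\le C\sqrt{d_n}$. As long as $d_{n+2}>0$, (11) gives

$$d_{n+2}^{-1/2}-d_n^{-1/2}\ge\frac1{2(2+C_n^*)\sqrt{d_n}}\ge\frac c{\sqrt{d_0}+M}.$$

Summation over even $n$ and the monotonicity of $d_n$ prove (b). ∎

When $u^0\le u$, all $e_j^+$ vanish by [12, Lemma 2]. The last sum in (10) then disappears, and neither $M$ nor $H$ is needed. This recovers Tai's linear rate.

## 4 Necessity of the conditions

### 4.1 A monotonicity lemma

A component cannot be lowered at points where it already equals its obstacle. The next lemma shows that, from a supersolution, it is never raised either. Such points are therefore lost from the subdomain for good.

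**Lemma 3.** *If $\mu_0\ge0$, then $\xi_t\le\xi_{t-m}$, $\mu_t\ge0$ and $e_t\ge0$ for all $t\ge1$.*

**Proof.** Assume $\mu_{t-1}\ge0$, and put $z=\xi_{t-m}-\xi_t\in V_t$. Then $\mu_t=\mu_{t-1}-a(z,\cdot)$. Since $z^-\le\xi_t$, (4) gives

$$\|z^-\|^2=\langle\mu_t-\mu_{t-1},z^-\rangle\le0.$$

Thus $z\ge0$. Next split $0\le\phi\in V$ as in (6), with $\xi=z$. Then $\phi'\in V_t$, so $\langle\mu_t,\phi'\rangle\ge0$, while $\langle\mu_t,\phi''\rangle\ge-\varepsilon\|\phi\|^2/4$. Hence $\mu_t\ge0$.

Finally, $e_t^-\le w$ implies $\langle\lambda,e_t^-\rangle=0$. Therefore $\|e_t^-\|^2=\langle\lambda-\mu_t,e_t^-\rangle\le0$. ∎

Both constructions below split a function $v=\psi+W\in K$ in the same way. Fix $i\ne j$. Take $b,b'\ge0$ with $b+b'\le1$ and with compact support in $\Omega_i\cap\Omega_j$, and set

$$u_l^0=\psi_l+X_l,\qquad X_l=\big((1-b-b')\theta_l+\delta_{li}b+\delta_{lj}b'\big)W,\tag{12}$$

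where $\delta_{li}$ is the Kronecker symbol. If $bW,b'W\in V$, then $u_l^0\in K_l$, $0\le X_l\le W$ and $u^0=v$. Moreover, $X_l$ vanishes on $\{b=1\}$ for $l\ne i$, and on $\{b'=1\}$ for $l\ne j$.

### 4.2 The Hardy inequality is necessary

**Theorem 2.** *Let $\omega$ be a ball with $\overline\omega\subset\Omega_i\cap\Omega_j$, where $i\ne j$. Let $L\ge1$ and $1\le A<H(\omega)$. Then there are initial values with $u^0\ge u$, $d_0>0$ and $M\le CL$ such that*

$$d_n\ge\Big(1-\frac{Cn}{LA}\Big)d_0\qquad\forall n\ge0.\tag{13}$$

*The constant $C$ is independent of $A$, $L$ and $n$, and depends on $f,\psi$ only through their norms.*

*Consequently, uniformly linear convergence implies that $H$ is finite on every compact subset of $\mathcal O$.*

**Proof.** *Step 1: the initial function.* The integrand $(e^+)^2/(w+e)$ of $Q_\omega$ is convex and 1-Lipschitz in $e\ge-w$. Hence $J=E-Q_\omega/A$ is coercive and weakly lower semicontinuous on $K$. It has a minimizer $v$, and $J(v)<0$ because $A<H(\omega)$. In particular $v\ne u$. Put

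$$W=v-\psi,\qquad e=v-u,\qquad p=\mathbf 1_{\omega\cap\{e>0\}}\,(1-w^2/W^2).$$

The function $p$ is a subgradient of $Q_\omega$ at $v$. It satisfies $0\le p\le1$ and $p\le2e^+/W$, so

$$\int_\Omega p^2W\le4Q_\omega(v).\tag{14}$$

The subgradient inequality and the minimality of $J(v)$ show that $v$ minimizes $z\mapsto F(z)-A^{-1}\int pz$ over $K$. Thus $v$ solves (1) with load $f+p/A$. It follows that $v\ge u$, that $|\Delta W|\le C$, and that $W$ satisfies (3). It also follows that

$$F'(v)=p/A+\tilde\lambda,$$

where $\tilde\lambda\ge0$ is bounded and vanishes on $\{W>0\}$.

The function $u+2e$ belongs to $K$, with $E(u+2e)\le4E(v)$ and $Q_\omega(u+2e)\ge2Q_\omega(v)$. Hence $J(v)\le J(u+2e)$ gives

$$Q_\omega(v)\le3A\,E(v).\tag{15}$$

*Step 2: the splitting.* Fix a ball $\omega'$ with $\omega\Subset\omega'\Subset\Omega_i\cap\Omega_j$, and let $r(x)=c_0\sqrt{W(x)/L}$. By (3), we can choose $c_0>0$, independently of $A$ and $L$, so that $r$ is $\frac1{10}$-Lipschitz on $\omega'$ and $B(x,5r(x))\subset\omega'$ for $x\in\omega$.

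Vitali's lemma provides disjoint balls $B_k=B(y_k,r_k)$, with $y_k\in\omega$ and $r_k=r(y_k)>0$, such that the balls $5B_k$ cover $\omega\cap\{W>0\}$. On $5B_k$ we have $r_k/2\le r\le3r_k/2$. Hence the balls $5B_k$ have bounded overlap, and

$$cLr_k^2\le W\le CLr_k^2,\qquad|\nabla W|\le C\sqrt L\,r_k\qquad\text{on }5B_k.\tag{16}$$

Choose $\beta,\beta'\in C_c^\infty(B(0,1))$ with values in $[0,1]$ and disjoint supports, each equal to $1$ on some ball. Put $b(x)=\sum_k\beta((x-y_k)/r_k)$, and define $b'$ likewise from $\beta'$.

By (16), the terms of the series for $bW$ have gradients bounded by $C$ and Laplacians bounded by $CL$. Their supports are disjoint, so the series converges in $V$ and the series of Laplacians converges in $L^2$. Thus $bW\in V$, $|\nabla(bW)|\le C$ and $|\Delta(bW)|\le CL$. The same holds for $b'W$. The initial values (12) therefore have $M\le CL$. Each $X_l$ vanishes on a ball of radius $cr_k$ inside every $B_k$.

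*Step 3: the energy decrease.* Since $\mu_0=F'(v)\ge0$, Lemma 3 shows that $z_t=\xi_{t-m}-\xi_t$ satisfies $0\le z_t\le X_l$ for $t\equiv l$. Poincaré's inequality on the balls $5B_k$, together with (16), yields

$$\int_{\omega\cap\{W>0\}}\frac{z_t^2}W\le\frac CL\|z_t\|^2.$$

Also $\int\tilde\lambda z_t=0$, because $z_t\le W$. Using convexity, (14), (15) and (5), we obtain

$$d_0-d_n\le\langle F'(v),v-u^n\rangle=\frac1A\sum_{t=1}^{nm}\int_\Omega pz_t\le C\sqrt{\frac{d_0}{LA}}\sum_{t=1}^{nm}\|z_t\|\le C\sqrt{\frac{d_0}{LA}}\,\sqrt{2nm(d_0-d_n)}.$$

This proves (13).

If $H$ is infinite on a compact subset of $\mathcal O$, then by subadditivity it is infinite on some ball $\omega$ as above. Take $L=1$ and let $A\to\infty$. Then $M$ stays bounded, while $d_n/d_0\to1$ for every fixed $n$. This excludes uniformly linear convergence. ∎

Theorems 1 and 2 show that the product $MH$ has the right order as a measure of the number of sweeps needed to halve the error.

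Theorem 1(b) is sharp as well. Take $f=\psi=0$, so that $Q_\omega(v)=\int_\omega v$ and $H(\omega)=\infty$. The minimizer in Step 1 is $v=A^{-1}(-\Delta)^{-1}\mathbf 1_\omega$, and $d_0=c/A^2$. Given $n$, choose $L=1$ and $A=2Cn$. Then (13) gives $d_n\ge c/n^2$, while $M$ and $d_0$ remain bounded.

### 4.3 Rough splittings

The next result applies even when the obstacle is never touched by $u$. Let $\tau\in V$ solve $-\Delta\tau=1$.

**Theorem 3.** *Let $N\ge2$, and suppose that $u(y)>\psi(y)$ at some $y\in\mathcal O$. For every $\alpha>0$, the function $u+\alpha\tau$ has a splitting into components $u_l^0\in K_l$ such that, for some $c>0$,*

$$d_n\ge\frac c{n\log^2n}\qquad\forall n\ge2.$$

**Proof.** Take a ball $B$ centred at $y$ with closure in $\Omega_i\cap\Omega_j\cap\{w>0\}$, where $i\ne j$. Let $\Phi$ be the fundamental solution of $-\Delta$ with pole $y$, shifted so that it vanishes at distance $\operatorname{diam}\Omega$ from $y$. For radial functions,

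$$\int|\nabla\chi(\Phi)|^2dx=\int\chi'(\sigma)^2d\sigma.$$

Let $R_k=k^24^k$, and choose $k_0\ge2$ with $\{\Phi\ge R_{k_0}\}\Subset B$. For $k\ge k_0$ and $0\le\nu\le2^k$, put $\sigma_{k,\nu}=R_k(1+\nu2^{-k})$. Let $\chi$ vanish outside the disjoint intervals $[R_k,2R_k]$. On these intervals let it be piecewise linear, with $\chi(\sigma_{k,\nu})=0$ for even $\nu$ and $\chi(\sigma_{k,\nu})=1$ for odd $\nu$. Then $\int\chi'^2=\sum_{k\ge k_0}k^{-2}<\infty$, so $b=\chi(\Phi)$ belongs to $H_0^1(B)$.

Choose $\beta\in C_c^\infty(B)$ with $0\le\beta\le1$ and $\beta=1$ on $\{\Phi\ge R_{k_0}\}$. Use (12) with $b'=\beta-b$ and $W=w+\alpha\tau\in C^1(\overline\Omega)$. Each $X_l$ then vanishes on the spheres $\{\Phi=\sigma_{k,\nu}\}$ for all even $\nu$, or for all odd $\nu$.

Since $\mu_0=\lambda+\alpha\ge0$, Lemma 3 applies. Thus $e_t\ge0$, and each step leaves the trace of $e_t$ unchanged on the spheres of one parity. Moreover $-\Delta e_t=\mu_t\ge0$ in $B$. The mean $\bar e_t(\sigma)$ of $e_t$ over $\{\Phi=\sigma\}$ is therefore concave for $\sigma\ge R_{k_0}$.

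For $0<\nu<2^k$ we deduce

$$\bar e_t(\sigma_{k,\nu})\ge\tfrac12\big(\bar e_{t-1}(\sigma_{k,\nu-1})+\bar e_{t-1}(\sigma_{k,\nu+1})\big).$$

Indeed, if the value at $\nu$ is unchanged in step $t$, use the concavity of $\bar e_{t-1}$. Otherwise its two neighbours are unchanged, and we use the concavity of $\bar e_t$. Induction on $t$ gives

$$\bar e_t(\sigma_{k,\nu})\ge\alpha\,(\min_{\overline B}\tau)\,\cos^t(\pi2^{-k})\,\sin(\pi\nu2^{-k}).$$

Given $n$, take the least $k\ge k_0$ with $4^k\ge n$. With $t=nm$ and $\nu=2^{k-1}$, we get $\bar e_t(3R_k/2)\ge c>0$.

Extend $e_t$ by zero outside $\Omega$. Then $\bar e_t(0)=0$ and $\int_0^\infty(\bar e_t')^2\le\|e_t\|^2$. Hence

$$c^2\le\tfrac32R_k\|e_t\|^2\le3R_kd_n.$$

Since $R_k\le Cn\log^2n$, the theorem follows. ∎

For $m=2$, Algorithm 1 is the projected gradient method for half the squared distance to a convex set, so $d_n=O(1/n)$ for all initial values; see [4]. In that case Theorem 3 is sharp up to the logarithmic factor.

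## 5 Estimation of the Hardy constant

**Lemma 4.** *Let $c>0$ and $Z=\{x\in\Omega:\lambda(x)\ge c\}\cup(\mathbb R^N\setminus\Omega)$. Suppose that for almost every $x\in\omega\setminus Z$ there is an $r>0$ with*

$$w(x)\ge cr^2,\qquad|Z\cap B(x,r)|\ge cr^N.$$

*Then $H(\omega)\le C(c,N)$.*

**Proof.** Let $v\in K$, and extend $e=(v-u)^+$ by zero. Then $E(v)\ge\frac12\|e\|^2+c\int_Ze$. Let $h$ be the integrand of $Q_\omega(v)$. On $Z$ we use $h\le e$. For $x\in\omega\setminus Z$ we have

$$h(x)\le\min\big\{e(x),\ e(x)^2/(cr^2)\big\}.$$

Denote the Hardy–Littlewood maximal function by a star, and let $G=|\nabla e|^*$. For $x,y$ outside a null set,

$$|e(x)-e(y)|\le C|x-y|\,\big(G(x)+G(y)\big);$$

see [8]. For $y\in Z\cap B(x,r)$, either $e(x)\le2e(y)$ or $e(x)\le2|e(x)-e(y)|$. In both cases

$$\sqrt{h(x)}\le C\big(\sqrt{e(y)}+G(x)+G(y)\big).$$

Averaging over such $y$ gives $\sqrt h\le C\big((\mathbf 1_Z\sqrt e)^*+G+G^*\big)$ on $\omega\setminus Z$. The maximal theorem in $L^2$ now yields $Q_\omega(v)\le C(\int_Ze+\|e\|^2)\le CE(v)$. ∎

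Assume for the rest of this section that $g\in C^1(\Omega)$ and $\psi<0$ on $\partial\Omega$. Call a contact point $y\in\Lambda$ *regular* if

$$g(y)<0\qquad\text{and}\qquad\liminf_{r\to0}r^{-N}|\Lambda\cap B(y,r)|>0.$$

We use Caffarelli's theorem [3]. Near a regular point of $\partial\Lambda$, the free boundary is a $C^1$ hypersurface with $\Lambda$ on one side, and $w$ is $C^2$ up to it from the other side.

**Theorem 4.** *Let $g\in C^1(\Omega)$ and $\psi<0$ on $\partial\Omega$.*

*(a) In any dimension, if every point of $\Lambda\cap\overline{\mathcal O}$ is regular, then the convergence is uniformly linear.*

*(b) If $N\le2$ and some point of $\Lambda\cap\mathcal O$ is not regular, then the convergence is not uniformly linear.*

**Proof.** (a) We show that each $y\in\overline{\mathcal O}$ has a neighbourhood in $\Omega$ on which $H$ is finite. Compactness then gives $H(\mathcal O_\delta)<\infty$ for small $\delta$, and Theorem 1 applies.

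If $w(y)>0$, the integrand is at most $C(v-u)^2$ near $y$, and Poincaré's inequality suffices. If $y$ is interior to $\Lambda$, then $\lambda\ge c$ near $y$, and Lemma 4 applies trivially.

Now let $y\in\partial\Lambda$. On the free boundary near $y$ we have $w=|\nabla w|=0$. Hence $D^2w=-g\,\mathbf n\otimes\mathbf n$ there, where $\mathbf n$ is the unit normal. Taylor's formula along the segment from a nearest point of $\Lambda$ gives $w(x)\ge c\operatorname{dist}(x,\Lambda)^2$ for $x$ near $y$. Also $\lambda=-g\ge c$ on $\Lambda$ near $y$. Since the free boundary is $C^1$, Lemma 4 applies with $r=2\operatorname{dist}(x,\Lambda)$.

(b) Let $y$ be such a point, and let $\omega$ be a small ball centred at $y$. Since $0\le\lambda=-g\mathbf 1_\Lambda$, there are radii $r\to0$ along which $r^{-N}\int_{B(y,r)}\lambda\to0$. By (3), $w(x)\le C|x-y|^2$ near $y$.

Take $0\le\varphi\in C_c^\infty(B(0,1))$ with $\varphi(0)>0$, and let $v=u+\varepsilon r^2\varphi((x-y)/r)\in K$. Along these radii,

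$$r^{-N-2}E(v)\to\frac{\varepsilon^2}2\int|\nabla\varphi|^2,\qquad r^{-N-2}Q_\omega(v)\ge\varepsilon^2\int\frac{\varphi^2}{C|x|^2+\varepsilon\varphi}.$$

Letting first $r\to0$ and then $\varepsilon\to0$, we obtain $H(\omega)\ge c\int\varphi^2/|x|^2$. This integral is infinite for $N\le2$, and Theorem 2 finishes the proof. ∎

## 6 Conclusion

The hypothesis $u^0\le u$ of [12] can be replaced by two conditions: bounded Laplacians of the initial components, and the Hardy inequality (2) near the overlap. Neither can be omitted. In the plane, one isolated contact point inside the overlap already rules out a uniform linear rate, although the rate from below is unaffected by it. In such cases, splitting the iterate anew as in [13] changes the worst-case order of convergence.

Theorem 2 concerns rates that are uniform over smooth initial values. It does not produce a single smooth initial value with sublinear convergence. We have not treated the parallel algorithm, coarse spaces or finite element approximations.

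## References

[1] L. Badea, X.-C. Tai and J. Wang. Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. *SIAM J. Numer. Anal.*, 41:1052–1073, 2003.

[2] E. Bueler and P. E. Farrell. A full approximation scheme multilevel method for nonlinear variational inequalities. arXiv:2308.06888.

[3] L. A. Caffarelli. The regularity of free boundaries in higher dimensions. *Acta Math.*, 139:155–184, 1977.

[4] A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.*, 1:29–54, 2015.

[5] F. Deutsch and H. Hundal. The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. *Numer. Funct. Anal. Optim.*, 15:537–565, 1994.

[6] N. Gaffke and R. Mathar. A cyclic projection algorithm via duality. *Metrika*, 36:29–54, 1989.

[7] C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. *J. Comput. Math.*, 27:1–44, 2009.

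[8] P. Hajłasz. Pointwise Hardy inequalities. *Proc. Amer. Math. Soc.*, 127:417–423, 1999.

[9] B. Keith, H. Qin and N. Reyes Rivas. Analysis of Bregman proximal point for the obstacle problem. arXiv:2609.23007.

[10] J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.

[11] J.-F. Rodrigues. *Obstacle Problems in Mathematical Physics.* North-Holland, Amsterdam, 1987.

[12] X.-C. Tai. Convergence rate analysis of domain decomposition methods for obstacle problems. Report No. 124, Department of Mathematics, University of Bergen, 1999.

[13] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, 93:755–786, 2003.

[14] X. Wang and T. K. Pong. Convergence rate analysis of a Dykstra-type projection algorithm. arXiv:2301.03026.
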